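# Matching the Oracle in Parameter Advising: Estimating Alignment Accuracy Without a Reference

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor for multiple sequence alignment runs an aligner under several parameter choices and keeps the alignment of highest estimated accuracy. Its ideal is the *oracle*, which knows the true accuracy of every candidate. The estimators in current use are only known to correlate with true accuracy on benchmarks, and the oracle has been regarded as out of reach.

We prove that under standard models of sequence evolution the oracle can be matched asymptotically, at every evolutionary distance. For a fixed number of sequences with $N$ residues in all, and any $k$ alignments computed from them by any methods, posterior probabilities give all $k$ true accuracies to within $O(\sqrt{(\log k)/N})$. We show that no advisor can improve this rate. For the TKF91 and TKF92 models with equal insertion and deletion rates, we attain the rate up to logarithmic factors in near-linear time, with no training data and no knowledge of the tree, the rates, or the substitution matrix.

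**Index Terms**—Multiple sequence alignment, accuracy estimation, parameter advising, statistical alignment, concentration of measure.

## 1 Introduction

Anyone who aligns a family of sequences under several parameter settings is left with several alignments and no reference to check them against. A *parameter advisor* chooses among them with an *accuracy estimator*. It is naturally measured against the *oracle*, which sees the true alignment and always picks the best candidate. DeBlasio and Kececioglu [1] take the oracle to be unattainable, design advisors around imperfect estimators, and name better estimators as the main open direction. The question behind their work is how well the accuracy of an alignment can be known from the sequences alone.

A small example shows the difficulty. Let $x$ be a uniformly random DNA string, and form $y$ by copying each letter with probability $1/2$ and redrawing it otherwise. In one history the redrawn letters are substitutions. In another, each is a deletion beside an insertion. The alignment that pairs only the mismatched positions has accuracy about $3/8$ in the first history and $0$ in the second, yet the sequences have the same distribution. So some assumption about evolution is needed. Even a fully known model need not suffice: if a fair coin picks the history, the posterior expected accuracy is about $3/16$, which is wrong in both cases.

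We show that this obstruction is absent from the standard models of insertion and deletion. In these models the true alignment cannot be recovered exactly, but the true accuracy of a computed alignment can be estimated with vanishing error.

### 1.1 Related work

Estimators used for advising include `Facet` [2], `TCS` [3], `MOS` [4], and `GUIDANCE` [5], all of which are validated empirically. For a given estimator, finding the best set of parameter choices is NP-complete [1]. Balcan, Sandholm, and Vitercik [6] bound the training data needed to learn such a set along with a selector, which does not bound the gap to the oracle.

The estimator we analyze is essentially the posterior expected accuracy of Miyazawa [7] and Holmes and Durbin [8]. When the model is right, posterior expectations are correct on average. To our knowledge, they were not known to be close to the accuracy realized on the one family being aligned.

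Hwa and Lässig [9] predicted by physical arguments that alignments of related sequences localize around the true one, and Drasdo, Hwa, and Lässig [10] used this picture to choose scoring parameters. Rigorous guarantees for alignment are known at low mutation rates [11], [12], and at any distance given a known, densely sampled phylogeny [13]. Parameter estimation from unaligned sequences is studied in [14], [15], and serves here only as a tool.

Our proofs borrow two ideas. Detecting related substrings by correlating block sums appears in Daskalakis and Roch [15] and Holden, Pemantle, Peres, and Zhai [16]. Exchanging two independent samples on a region where they disagree is the technique of van den Berg [17].

### 1.2 Our contributions

We prove three results for a fixed number of sequences with $N$ residues in all.

- In a broad class of models, the posterior estimator has error $O(\sqrt{(\log k)/N})$ simultaneously on any $k\ge2$ computed alignments (Theorem 1). Nothing is assumed about the aligners, and mutation rates need not be small. If the model is wrong, the bound grows with the square root of the relative entropy per residue.
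- In every model of this class, the rate is optimal for every advisor (Theorem 2). So the oracle can be matched on arbitrary candidates exactly when $\log k=o(N)$.
- For the TKF models with equal insertion and deletion rates, one near-linear-time algorithm achieves the rate up to logarithmic factors, given only the sequences (Theorem 3).

The results are asymptotic in $N$. We have not tried to make the constants practical.

### 1.3 Plan of the paper

Section 2 defines the models and the estimator. Section 3 shows that a posterior sample frequently agrees with the true alignment. Section 4 derives the error bound and proves it tight. Section 5 removes the need to know the model's parameters, and Section 6 concludes.

## 2 Models and Estimators

Fix the number of sequences $m\ge2$ and a finite alphabet $\Sigma$ with at least two letters. We identify alignments that align the same pairs of residues.

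### 2.1 Segment models

A *segment* $\sigma$ is an alignment of $m$ nonempty strings whose first column has no gap. Its *size* $|\sigma|$ is its number of residues. A *model* is a probability distribution $Q$ on segments.

A *parse* is a list of segments $Z=(\sigma_1,\dots,\sigma_n)$. Their concatenation is an alignment of an $m$-tuple of strings $X$, and we say $Z$ *spells* $X$. We write $|Z|=|X|$ for the number of residues, and put
$$w(Z)=\prod_i Q(\sigma_i),\qquad W(X)=\sum_{Z\text{ spells }X}w(Z),\qquad u_N=\sum_{|Z|=N}w(Z).$$
The *cut points* of $Z$ are the vectors of row lengths of its prefixes. They increase strictly in every coordinate. The *level* of a cut point is the sum of its coordinates.

We often use the *infinite list* of independent segments drawn from $Q$. Since $u_N$ is the probability that this list has a cut point at level $N$, we have $W(X)\le u_{|X|}\le1$.

**Definition 1 (Regular Model).** Model $Q$ is *regular* with constant $\kappa\in(0,1)$ if the following hold.

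- (R1) $\mathbb E\,e^{\kappa|\sigma|}\le1/\kappa$.
- (R2) $W(X)\ge\kappa^{|X|}$ for every $m$-tuple $X$ of nonempty strings.
- (R3) For each row $t\ge2$ there are $\varphi,\psi:\Sigma\to[-1,1]$ such that, in a random segment, the sum $\Phi$ of $\varphi$ over row $1$ and the sum $\Psi$ of $\psi$ over row $t$ satisfy $\mathbb E\Phi=\mathbb E\Psi=0$ and $\mathbb E\,\Phi\Psi\ge\kappa$.

In words, long segments are rare, all sequences are possible, and the rows are correlated, however weakly. Letters and gaps within a segment may otherwise be dependent. One example is the three-state pair hidden Markov model with positive parameters, cut before each match, when its match distribution has the gap emissions as marginals but is not their product. Section 5 gives examples on trees.

Throughout, $C$ and $c$ are positive constants that may change from line to line. Until Section 5 they depend only on $m$, $\Sigma$, and $\kappa$.

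For $N\ge m$ we have $u_N\ge c$. Indeed, the probability that no cut point has level in $[N-m-D,\,N-m]$ is at most $\sum_{h>D}\Pr(|\sigma|>h)$, which is at most $1/2$ for a constant $D$. From the first such cut point, (R2) gives probability at least $\kappa^{D+m}$ of hitting level $N$.

The *true alignment* of a family with $N$ residues is a parse drawn from
$$P_N(Z)=w(Z)/u_N,\qquad |Z|=N.$$
This amounts to conditioning the infinite list on an event of probability at least $c$. We may therefore bound failure probabilities in the infinite list, and we do so without further comment.

### 2.2 Accuracy estimation

Let $H(A,Z)$ count the residue pairs aligned by both $A$ and $Z$. The *true accuracy* of an alignment $A$ is the sum-of-pairs score
$$\operatorname{acc}(A)=H(A,Z)/H(Z,Z).$$
Given the sequences $X$, the true parse has the *posterior* distribution $w(Z)/W(X)$. Let $p_e$ be the posterior probability that residue pair $e$ is aligned. The *posterior estimator* is
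$$E_Q(A)=\sum_{e\in A}p_e\Big/\sum_e p_e .$$

An *aligner* is any function from sequences $X$ to alignments of $X$. Given aligners $A_1,\dots,A_k$, an *advisor* sees $X$ and chooses an index $\hat\jmath$. Its *regret* against the oracle is
$$\max_j\operatorname{acc}(A_j)-\operatorname{acc}(A_{\hat\jmath}).$$
If an estimator errs by at most $\Delta$ on all the candidates, the advisor that maximizes it has regret at most $2\Delta$.

## 3 Agreement of Posterior and True Alignments

### 3.1 A test for related substrings

Fix a row $t$ and its functions $\varphi,\psi$. For an integer $B$, let $K=\lfloor B^{0.1}\rfloor$. Split a string $x$ into $2K$ parts, with part $h$ ending at position $\lfloor h|x|/(2K)\rfloor$. Let $D^\varphi_h(x)$ be the sum of $\varphi$ over part $2h-1$ minus its sum over part $2h$. A pair of strings $(x,y)$ *passes* if
$$S(x,y):=\sum_{h=1}^K D_h^\varphi(x)\,D_h^\psi(y)\ \ge\ B^{0.99}.$$
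In the infinite list, the *span* of a substring of a row is the interval of indices of the segments that it meets.

**Lemma 1 (Relatedness Test).** Fix $\Gamma\ge1$, let $B$ be sufficiently large, and let $I,J$ be intervals of between $B/\Gamma$ and $\Gamma B$ indices. With probability at least $1-\exp(-B^{0.001})$, the following hold for all substrings $x$ of row $1$ with span $I$ and $y$ of row $t$ with span $J$.

(a) If corresponding endpoints of $I$ and $J$ differ by at most $B^{0.6}$, then $(x,y)$ passes.

(b) If $I$ and $J$ are disjoint, then $(x,y)$ fails.

This remains true if constants in $[-1,1]$ are added to $\varphi$ and $\psi$ in the test.

*Proof:* The idea is to approximate $S$ by a sum of independent terms. Apply Bernstein's inequality to the $O(B^2)$ intervals contained in $I\cup J$. Except with probability $\exp(-B^{0.005})$, on every such interval of $\nu$ segments, both row lengths and the sums of $\varphi$ and $\psi$ are within $B^{0.01}\sqrt\nu$ of their means. Call this event $\Omega$. On $\Omega$, each of these segments has $O(B^{0.01})$ residues in either row.

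Split $I$ into $2K$ blocks of whole segments by the rule used for strings. Let $U_h$ be the sum of $\varphi$ over block $2h-1$ minus its sum over block $2h$. Define $V_h$ likewise from $J$ and $\psi$. Blocks have $O(B^{0.9})$ segments, so on $\Omega$ both $U_h$ and $V_h$ are $O(B^{0.46})$.

On $\Omega$, the end of part $h$ of $x$ is within $O(B^{0.51})$ residues of the end of block $h$. The residues between them form $O(B^{0.51})$ whole segments and at most one partial segment, so their $\varphi$-sum is $O(B^{0.27})$. The same holds for $y$. Hence
$$S(x,y)=\sum_hU_hV_h+O(B^{0.83}).$$
Adding a constant to $\varphi$ or $\psi$ changes each $D_h$ by at most $1$, so this estimate is unaffected.

In case (a), redefine $V_h$ using the blocks of $I$. On $\Omega$ this changes each $V_h$ by $O(B^{0.31})$, and the sum by $O(B^{0.87})$. In both cases the products $U_hV_h$ are now independent. Their sum has mean $|I|\,\mathbb E\,\Phi\Psi\ge\kappa B/\Gamma$ in case (a), and mean $0$ in case (b).

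Truncate each product at $\pm B^{0.93}$. This has no effect on $\Omega$, and by Cauchy–Schwarz it changes the mean of the sum by $o(1)$. By Hoeffding's inequality, the truncated sum deviates from its mean by $B^{0.99}/2$ with probability at most $2\exp(-B^{0.02}/8)$. Both claims follow. □

### 3.2 Shared segments

Draw $Z$ from $P_N$, and then draw $Z'$ independently from the posterior given the sequences of $Z$. Then $Z'$ also has distribution $P_N$. The two parses *share* a segment if both use it between the same two cut points.

**Lemma 2 (Shared Segments).** With probability at least $1-Ce^{-cN}$, parses $Z$ and $Z'$ share at least $cN$ segments.

*Proof:* Since $Z'$ is distributed as a true alignment, most of its stretches pass the test. Unrelated substrings rarely pass, so $Z'$ must usually run close to $Z$. Wherever it does, it has a constant chance of using a segment of $Z$.

Fix an integer $\Gamma\ge4/\kappa^2$, so that $\Gamma\ge4\,\mathbb E|\sigma|$. We will take a small constant $\eta>0$, then a large constant $B$ divisible by $\Gamma$. In this proof $O(\cdot)$ hides nothing that depends on $\eta$ or $B$. We may assume $N$ is large.

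*Step 1: Most tiles are good.* Divide each parse into *tiles* of $B$ consecutive segments. A complete tile has at least $B$ residues in each row. It is *good* if

- every run of $B/\Gamma$ of its segments has fewer than $B/2$ residues,
- its first segment $\sigma$ has $Q(\sigma)\ge1/B$, and
- for every $t\ge2$, its rows $1$ and $t$ pass the test.

All other tiles are *bad*, including an incomplete last tile. A good tile has fewer than $\Gamma B/2$ residues.

In the infinite list, each condition fails with probability tending to $0$ as $B$ grows. The first follows from a Chernoff bound, the second from (R1) and the finiteness of the set of segments of each size, and the third from Lemma 1(a). By Cauchy–Schwarz, the size of a tile times the indicator that it is bad has mean $o(B)$. These variables are independent and have exponential moments. An incomplete tile exceeds size $\eta N/2$ with exponentially small probability.

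So except with probability $Ce^{-cN}$, the bad tiles of $Z$ hold at most $\eta N$ residues, and the same is true of $Z'$. Then each parse has at most $\eta N/B+1$ bad tiles and at least $N/(2\Gamma B)$ good ones.

*Step 2: Few tiles of $Z'$ go astray.* Fix a row $t$. Call a pair $(u,v)$ of tile indices in the infinite list for $Z$ *spurious* if $|u-v|>\Gamma$ and there is a passing pair of substrings of rows $1$ and $t$ whose spans start in tiles $u$ and $v$ and have between $B/\Gamma$ and $\Gamma B$ segments. This event depends only on tiles $u,\dots,u+\Gamma$ and $v,\dots,v+\Gamma$. By Lemma 1(b) and a union bound over $O(B^4)$ pairs of spans, its probability is at most some $\zeta(B)$ that tends to $0$.

Call a good tile of $Z'$ *clean* if all its residues lie in good tiles of $Z$. Each of its rows then spans between $B/\Gamma$ and $\Gamma B$ segments of $Z$, because a shorter span would hold fewer than $B$ residues. Let $v_s$ be the index of the tile of $Z$ that holds its first residue in row $s$. The clean tile is *astray* for $t$ if $|v_1-v_t|>\Gamma$. In that case $(v_1,v_t)$ is spurious.

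Along the clean tiles, each $v_s$ is nondecreasing and takes any value at most $\Gamma$ times. Suppose more than $\eta N/B$ tiles are astray for $t$. We can then greedily select at least $c_1\eta N/B$ whose spurious events depend on disjoint sets of tiles, where $c_1$ depends only on $\Gamma$. The selected pairs increase in both coordinates, so they are determined by two subsets of $\{1,\dots,\lfloor N/B\rfloor\}$. For large $B$, the probability that such a selection exists is at most
$$4^{N/B}\,\zeta(B)^{c_1\eta N/B}\le e^{-N/B}.$$

*Step 3: Parse $Z'$ often brackets a segment of $Z$.* Assume the conclusions of Steps 1 and 2, the latter for all $t$. Let $L=\Gamma^2+1$. Discard a good tile of $Z'$ if

- it is not clean, or is astray for some row,
- some tile of $Z$ within $\Gamma$ of its index $v_1$ is bad, or
- its starting cut point is not flanked by $L$ good tiles of $Z'$ on each side.

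A bad tile of $Z$ with $n$ residues meets at most $n/B+2$ good tiles of $Z'$ in each row. Together with the counts above, this shows that $O(\eta N/B+1)$ tiles are discarded.

Take a remaining tile, with starting cut point $p$. Let $p^-$ and $p^+$ be the cut points of $Z'$ that lie $L$ tiles before and after $p$. Let the first segment of tile $v_1$ of $Z$ run from $z$ to $z^+$. In every row $s$ we have $|p_s-z_s|\le\Gamma^2B$ and $z_s^+-z_s<B$. Hence, in every coordinate,
$$p^-<z<z^+<p^+. \tag{1}$$

Now divide the levels into *strips* of $D=\lceil B/\eta\rceil$ consecutive values. Each strip boundary separates $p^-$ from $p^+$ for at most $2L$ tiles, and we discard these $O(\eta N/B)$ tiles as well. For small $\eta$, at least $N/(4\Gamma B)$ tiles remain.

Let $f$ and $l$ be the first and last cut points of $Z'$ in a strip. Call the strip *open* if $Z$ has a segment $\sigma$ from $z$ to $z^+$ with $Q(\sigma)\ge1/B$ and $f<z<z^+<l$ in every coordinate. By (1), at least $N/(4\Gamma BD)$ strips are open.

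*Step 4: Open strips yield shared segments.* Condition on $Z$, on the points $f,l$ of every strip that contains a cut point of $Z'$, and on the segments of $Z'$ that cross strip boundaries. This determines which strips are open. The pieces of $Z'$ from $f$ to $l$ are then independent. Each is distributed in proportion to $w$ over all parses of the substrings $X[f,l]$.

In an open strip, the piece uses $\sigma$ from $z$ to $z^+$ with probability
$$\frac{W(X[f,z])\,Q(\sigma)\,W(X[z^+,l])}{W(X[f,l])}\ \ge\ \frac{\kappa^D}{B},$$
by (R2) and $W\le1$. A Chernoff bound completes the proof. □

Every shared segment contains an aligned pair, and $H(Z,Z)\le mN$. So a posterior sample has accuracy at least $c$ with high probability, however weak the correlation in (R3). The estimation problem therefore never becomes trivial through all accuracies tending to zero.

## 4 Estimating True Accuracy

We now prove the main result.

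**Theorem 1 (Estimation Error).** Let $Q$ be regular, let $A_1,\dots,A_k$ be any aligners, and let
$$\Delta=\max_j\big|E_Q(A_j)-\operatorname{acc}(A_j)\big|.$$
Then for all $N\ge m$ and $\xi>0$,
$$P_N(\Delta>\xi)\le Ck\,e^{-cN\xi^2}. \tag{2}$$
If the true alignment is instead drawn from any distribution $P$ on parses of size $N$, then
$$\mathbb E_P\,\Delta\le C\sqrt{\frac{\log(2k)+\mathrm{KL}(P\,\|\,P_N)}{N}}. \tag{3}$$

*Proof:* The idea is that the true alignment and a posterior sample differ only on short stretches, and on each stretch either is equally likely to be the true one.

Let $R(X)$ be any set of residue pairs determined by $X$, and let $F(Z)$ count the pairs of $R(X)$ that $Z$ aligns. We first show that $F$ is concentrated around $\bar F=\mathbb E[F\mid X]$.

For two parses that spell the same $X$, put
$$\mu(Z,Z')=\frac{w(Z)\,w(Z')}{W(X)}.$$
The pairs of size $n$ have total mass $u_n\le1$, and the pair in Lemma 2 has distribution $\mu/u_N$. Call a pair *irreducible* if its only common cut points are its two ends. Let $q(n)$ be the mass of irreducible pairs of size $n$. Two shared segments force an interior common cut point, so Lemma 2 gives
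$$q(n)\le Ce^{-cn}. \tag{4}$$

The common cut points of $Z$ and $Z'$ split the pair into irreducible pieces, which we call *excursions*. Let their sizes be $\ell_1,\ell_2,\dots$. The difference $F(Z)-F(Z')$ is a sum of one term per excursion, and term $i$ has absolute value at most $m\ell_i$.

Exchanging $Z$ and $Z'$ on one excursion negates its term. The exchange preserves $X$, the common cut points, and $\mu$. Averaging over all sets of exchanges gives, for any real $\beta$,
$$\mathbb E\,e^{\beta(F(Z)-F(Z'))}\le\mathbb E\prod_i\big(1+\gamma(\ell_i)\big),\qquad\gamma(\ell):=\cosh(\beta m\ell)-1. \tag{5}$$

Next fix $r$ intervals of levels with disjoint interiors and lengths $n_1,\dots,n_r$. We claim that
$$\Pr(\text{all }r\text{ intervals are excursions})\le\frac1{u_N}\prod_{i=1}^rq(n_i). \tag{6}$$
To see this, cut a pair in this event at the ends of the intervals. This gives $2r+1$ pieces, some possibly empty, which spell $X^0,\dots,X^{2r}$. Parses of the $X^i$ concatenate to distinct parses of $X$, so $W(X)\ge\prod_iW(X^i)$. Hence $\mu(Z,Z')$ is at most the product of $\mu$ over the pieces. Now sum over the pieces separately. Each chosen interval contributes $q(n_i)$, and every other piece contributes at most $1$. This proves (6).

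Expand the product in (5) over sets of excursions, and apply (6). The intervals in a set have distinct left endpoints among $0,\dots,N-1$, so
$$\mathbb E\,e^{\beta(F(Z)-F(Z'))}\le\frac1{u_N}\Big(1+\sum_{\ell\ge1}q(\ell)\gamma(\ell)\Big)^N\le Ce^{C\beta^2N}$$
for $|\beta|\le c$. The last step uses (4) and $\gamma(\ell)\le(\beta m\ell)^2e^{|\beta|m\ell}$.

By Jensen's inequality over $Z'$, the same bound holds for $\mathbb E\,e^{\beta(F-\bar F)}$. Since $|F-\bar F|\le mN$, we need only consider $\xi\le m$, and Markov's inequality with $\beta=\pm c\xi$ gives
$$P_N\big(|F-\bar F|>\xi N\big)\le Ce^{-cN\xi^2}. \tag{7}$$

Apply (7) to each $H_j=H(A_j,Z)$, and to $T=H(Z,Z)$, for which $R(X)$ is the set of all pairs. As $\bar H_j\le\bar T$,
$$\big|\operatorname{acc}(A_j)-E_Q(A_j)\big|=\Big|\frac{H_j}{T}-\frac{\bar H_j}{\bar T}\Big|\le\frac{|H_j-\bar H_j|+|T-\bar T|}{T}.$$
By Lemma 2, $T\ge cN$ except with probability $Ce^{-cN}$. Since $\Delta\le1$, a union bound proves (2).

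Integrating (2) gives $\mathbb E_{P_N}e^{cN\Delta^2}\le Ck$ for a smaller $c$. The entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P_N)+\log\mathbb E_{P_N}e^g$ with $g=cN\Delta^2$ then proves (3). □

The theorem has two consequences for advising.

First, the advisor may range over the whole continuous parameter space. Suppose an aligner merges alignments along a guide tree, and each merge optimizes a linear function of a fixed number of integer counts bounded by $N^{O(1)}$, with ties broken by a fixed order. As usual in parametric alignment [18], the outcome of a merge is determined by its input and its vector of counts. All parameter choices together thus produce only $N^{O(1)}$ alignments. The expected regret against an oracle with *every* parameter choice is therefore $O(\sqrt{(\log N)/N})$.

Second, consider the Advisor Set problem of [1], with tolerance zero and cardinality bound $s$. If the estimator errs by at most $\Delta$ on all training alignments, the objective lies within $2\Delta$ below the oracle's objective, which is monotone and submodular. Each greedy step then loses at most $2\Delta$ in the standard analysis [19]. So the greedy set achieves $(1-1/e)\,\mathrm{OPT}-2(s+1)\Delta$, whereas its worst-case ratio for an arbitrary estimator is $\Theta(1/s)$ [1].

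We next show that the rate in Theorem 1 cannot be improved, even by an advisor that knows the model.

**Theorem 2 (Tightness of the Rate).** Let $Q$ be regular, $N$ sufficiently large, and $2\le k\le2^N$. There are aligners $A_1,\dots,A_k$ for which every advisor has expected regret at least $c\sqrt{(\log k)/N}$ under $P_N$.

*Proof:* We build candidates whose posterior expected scores are almost equal, but whose true scores fluctuate independently. The construction uses a random seed that is independent of $Z$ and is shown to the advisor.

The *anchor* of a segment is the pair in rows $1$ and $2$ of its first column. Call a segment of $Z$ *tame* if it has two neighbors and the three together have size at most $D$. A pair is tame if it is aligned in a tame segment of $Z$. The expected number of segments that are not tame is at most $2+CNe^{-cD}$.

Use the seed to draw $Z'$ from the posterior. By Lemma 2, for a large constant $D$, an expected $cN$ anchors of $Z'$ are tame. Let $M$ consist of the anchors of $Z'$ whose position in row $1$ lies in one fixed class modulo $D+1$. For a suitable class, $M$ still has an expected $cN$ tame members.

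Sort $M$ by $p_e$ and group consecutive members into disjoint *couples* $\{e,e'\}$, dropping the last member if $|M|$ is odd. By telescoping,
$$\sum_{\text{couples}}|p_e-p_{e'}|\le1. \tag{8}$$
Each $A_j$ takes one pair from every couple by an independent fair coin, and aligns nothing else. Let $V$ count the couples of which $Z$ aligns exactly one member.

We claim that $\mathbb EV\ge cN$. Fix $X$ and a couple $\{e,e'\}$, with $e=(i,j)$. Suppose $Z$ aligns both, and $e$ is tame. Let $f$ and $l$ be the outer cut points of the three segments around $e$. The pair $e'$ lies outside these segments.

Take the starting cut point of the middle segment, and change its first two coordinates to $i$ and $j-1$. The resulting point $z$ satisfies $f<z<l$ in every coordinate, and no parse through $z$ aligns $e$. Between $f$ and $l$, the parses through $z$ have total weight at least $\kappa^D$, while all parses have total weight at most $1$. A parse obtained by such a replacement arises from at most $(D+1)^2$ choices of $(f,l)$, since both are cut points of it within $D$ of $i$ in row $1$. Hence
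$$\Pr(e\text{ tame},\,e'\in Z\mid X)\le(D+1)^2\kappa^{-D}\,\Pr(e\notin Z,\,e'\in Z\mid X).$$
If instead $e$ is tame and $e'\notin Z$, the couple is already counted by $V$. So $\Pr(e\text{ tame}\mid X)$ is at most $C$ times the probability that the couple is counted. Summing over $M$ proves the claim.

Given $Z$ and $Z'$, the scores $H(A_j,Z)$ are a common constant plus independent $\mathrm{Binomial}(V,1/2)$ variables. By the standard estimate for maxima of binomials, their expected maximum exceeds their mean by at least
$$c\sqrt{V\min(V,\log k)}\ \ge\ cV\sqrt{(\log k)/N}.$$
On the other hand, given $X$ and the seed, (8) shows that the posterior expected score of every candidate is within $1$ of $\frac12\sum_{\text{couples}}(p_e+p_{e'})$. The expectation of this last quantity is $\mathbb E\,H(A_1,Z)$.

The oracle's expected score therefore exceeds the advisor's by at least $c\sqrt{N\log k}-1$. The difference of their scores is never negative, and $H(Z,Z)\le mN$, so the stated bound on regret follows. It holds for the best advisor on average over seeds, and hence for some fixed seed. □

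## 5 Learning the Estimator from One Family

The estimator $E_Q$ depends on the model. For the classical models of Thorne, Kishino, and Felsenstein [20], [21], we now learn it from the same sequences whose alignments are being judged.

### 5.1 The TKF models

The parameter $\theta$ consists of

- an unrooted binary tree with $m$ leaves and positive edge lengths,
- a reversible rate matrix $G$ on $\Sigma$, with positive off-diagonal entries and stationary distribution $\pi$, and
- a gap-extension probability $r\in[0,1)$.

A sequence is a list of *fragments*. A new fragment has length $n\ge1$ with probability $(1-r)r^{n-1}$, and has independent letters drawn from $\pi$. Along an edge, each fragment is deleted at rate $1$ and inserts a new fragment on its right at rate $1$, while letters evolve by $G$. The unknown indel rate is thus absorbed into the edge lengths. The case $r=0$ is TKF91, and $r>0$ is TKF92.

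Start at any point of the tree with an infinite list of new fragments, the first of which is never deleted. Cut the resulting alignment of the leaves before each gapless column. Such columns come from fragments that are deleted nowhere. Since fragments evolve independently and their lengths are memoryless, the segments are independent, with a common distribution $Q_\theta$.

This distribution does not depend on the starting point. Between two surviving fragments, a list of $n$ fragments gains one at rate $1$ in each of $n+1$ places and loses each at rate $1$. So its history is reversible under the measure that weights every $n$ equally. Each fragment has one descendant on average, so all rows of a segment have the same mean length $\alpha$.

The model is regular, with one constant $\kappa$ valid near $\theta$.

- For (R1), a segment arises from a geometric number of starting fragments. On each edge, the offspring of a fragment are dominated by a Yule process. So the total number of residues and events in the history of a segment has an exponential moment.
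- For (R2), start at an interior point. Any tuple $X$ is spelled by one gapless column followed by one-letter fragments inserted just above the leaves, which has probability at least $\kappa^{|X|}$.
- For (R3), take $\varphi=\psi=\mathbf 1[\,\cdot=a]-\pi_a$ for a fixed letter $a$. Given the gaps, columns are independent. Each aligned pair from two leaves at distance $\tau$ contributes $\pi_a\big((e^{\tau G})_{aa}-\pi_a\big)$ to $\mathbb E\,\Phi\Psi$, and this is positive by reversibility. This applies to any two rows.

Constants may now depend on $\theta$. Running times count real arithmetic operations, including exponentials and logarithms.

**Theorem 3 (Training-Free Estimator).** There is an algorithm that, given only the sequences, builds an estimator $\widehat E$ in $N(\log N)^{O(m)}$ time, after which $\widehat E(A)$ takes $O(N)$ table lookups. There is an absolute constant $b$ such that for every $\theta$, all sufficiently large $N$, and any aligners $A_1,\dots,A_k$, with probability at least $1-1/N$,
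$$\max_j\big|\widehat E(A_j)-\operatorname{acc}(A_j)\big|\le C\sqrt{\frac{\log k+\log^bN}{N}}.$$

We prove this after two lemmas.

### 5.2 Estimating the parameters

Consider two rows $x$ and $y$. Run the test of Section 3.1 with $\varphi=\psi$ the indicator of a fixed letter, which requires no knowledge of $\theta$. Set $\chi_{ij}=1$ if $i,j>B$ and the $B$ residues preceding $x_i$ pass the test with the $B$ residues preceding $y_j$. Otherwise set $\chi_{ij}=0$.

**Lemma 3 (Tracking).** For large $B$, except with probability $CN^4\exp(-B^{0.001})$, the following hold in the first $N$ segments, for every two rows.

- Every segment has size at most $B^{0.1}$.
- If $i,j>B$ and $x_i,y_j$ lie in the same segment, then $\chi_{ij}=1$.
- If the segments of $x_i$ and $y_j$ are more than $B$ apart, then $\chi_{ij}=0$.

*Proof:* Bernstein's inequality gives the first claim. It also shows that every window of $B$ residues spans $B/\alpha+O(B^{0.51})$ segments. The two windows then satisfy the hypothesis of Lemma 1(a) in the second claim, and of Lemma 1(b) in the third. Take a union bound over at most $N^4$ pairs of spans. □

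**Lemma 4 (Parameter Estimates).** There is an absolute constant $b_0$ for which the following holds. In $N(\log N)^{O(1)}$ time, with probability $1-O(N^{-2})$, we can find the tree topology and estimate all numerical parameters to within $O(\varepsilon)$, where $\varepsilon=N^{-1/2}\log^{b_0}N$.

*Proof:* Let $B$ be a large fixed power of $\log N$. Fix two rows $x,y$ at distance $\tau$, and suppose for now that $\pi$ is known. Define
$$g_{aa'}(s,t)=(\mathbf 1[s=a]-\pi_a)(\mathbf 1[t=a']-\pi_{a'}),\qquad h=\sum_a g_{aa}/\pi_a.$$
These functions have mean zero in each argument under $\pi$. On an aligned pair, $h$ has mean $\rho=\operatorname{tr}e^{\tau G}-1>0$. We use the statistics
$$\widehat M_{aa'}=\frac1{|x|}\sum_{i,j}\chi_{ij}\,g_{aa'}(x_i,y_j),\qquad
\widehat M_d=\frac1{|x|}\sum_{i,j}\chi_{ij}\,h(x_i,y_j)\,h(x_{i+1},y_{j+d})\quad(d=2,3).$$

*Only truly aligned pairs contribute to the means.* Condition on all the gaps. Suppose $x_{i+1}$ and $y_{j+d}$ are not aligned to each other. Since aligned pairs do not cross, one of them has no partner in the prefixes ending at these two residues. That letter is independent of everything else in the summand of $\widehat M_d$, so the summand has mean zero.

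If they are aligned, they are independent of the rest of the summand and contribute a factor $\rho$. The same argument then applies to $x_i$ and $y_j$, because $\chi_{ij}$ depends only on earlier letters. It applies to $\widehat M_{aa'}$ as well. When $x_i$ and $y_j$ are aligned and $i,j>B$, we have $\chi_{ij}=1$ outside the failure event of Lemma 3.

*The limiting values.* Start the process at the leaf of $x$. A fragment survives to $y$ with probability $p=e^{-\tau}$. If it survives, it is followed by exactly $n$ inserted descendants with probability $\tau^n/(1+\tau)^{n+1}$ [20]. Put $v=(1-r)/(1+\tau)$.

For $x_i$ and $x_{i+1}$ to survive with an insertion between them, $x_i$ must end its fragment. The insertion has exactly one residue with overall probability $p^2\tau v^2$, and exactly two with overall probability $p^2\tau v^2(1-v)$. So the target values are
$$M_{aa'}=p\,\pi_a\big((e^{\tau G})_{aa'}-\pi_{a'}\big),\qquad M_2=\rho^2p^2\tau v^2,\qquad M_3=(1-v)M_2.$$

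*Concentration.* For one statistic with target $M$, let $Y_n$ be the sum of its summands with $x_i$ in segment $n$ and $y_j$ in segments $n-B,\dots,n+B$ of the infinite list. On the event of Lemma 3, $|x|\widehat M$ equals the sum of $Y_n$ over the segments of $Z$, up to a boundary error $B^{O(1)}$.

Variable $Y_n$ depends only on segments $n-2B,\dots,n+B+3$. For $n>2B+1$, the calculation above gives $\mathbb EY_n=\alpha M+o(1/N)$. By (R1), truncating $Y_n$ at $\pm B^5$ alters it with probability $N^{-\omega(1)}$, and changes its mean by $o(1/N)$.

Split the indices into $4B$ classes of independent terms, and apply Hoeffding's inequality to each. With probability $1-O(N^{-2})$, for all $n\le N$,
$$Y_1+\dots+Y_n=n\alpha M\pm\sqrt N\,B^{O(1)}.$$
With similar probability, the first $n$ segments have row length $n\alpha\pm\sqrt N\log N$ for all $n\le N$, and $|x|\ge cN$. Hence $\widehat M=M\pm N^{-1/2}B^{O(1)}$.

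The observed letter frequencies estimate $\pi$ to within $O(N^{-1/2}\log N)$. Only $NB^{O(1)}$ of the $\chi_{ij}$ are nonzero, so using these frequencies in place of $\pi$ preserves the bound.

*Inversion.* Put $M_1=\sum_aM_{aa}/\pi_a=p\rho$. Then
$$v=1-\frac{M_3}{M_2},\qquad\tau=\frac{M_2}{(M_1v)^2},\qquad r=1-v(1+\tau).$$
The $M_{aa'}$ now give $e^{\tau G}$. Its eigenvalues are positive, so its principal logarithm gives $G$. All these maps are locally Lipschitz. We record $G$ through $\pi$ and the values $\pi_aG_{aa'}$ for $a<a'$, so that the estimate is reversible.

Finally, fit each binary topology to the estimated distances by nonnegative least squares, and keep the best fit. A tree metric determines its tree and its edge lengths [22]. For small errors this gives the right topology, with edge lengths accurate to $O(\varepsilon)$.

*Running time.* Starting from the origin, repeatedly test all pairs $(i,j)$ within $B^2$ of the origin or of a pair already accepted. On the event of Lemma 3, this finds every nonzero $\chi_{ij}$ in $NB^{O(1)}$ time. □

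### 5.3 Building the estimator

*Proof of Theorem 3:* We compute the posterior estimator for the estimated model, restricted to a narrow tube. The estimated model depends on the data, so we bound the error for all nearby models at once. If any step is undefined or exceeds its time bound, the algorithm outputs the zero estimator.

Apply Lemma 4. Set the estimate of $r$ to $0$ if it is below $N^{-1/4}$, and round the free parameters to multiples of $1/N$. With probability $1-O(N^{-2})$, the result $\hat\theta$ lies in a fixed set $\Theta$ of $N^{O(1)}$ models. Each $\theta'\in\Theta$ has the true topology, is within $O(\varepsilon)$ of $\theta$, and has $r'=0$ exactly when $r=0$.

*The tube.* Define $\chi$ again with a window length $B'$, a fixed power of $\log N$ satisfying $(B')^{0.001}\ge\log^{2b_0+2}N$. A point $z$ is in the *tube* if, for every row $t\ge2$, either $\chi_{z_1+1,\,z_t+1}=1$ for rows $1$ and $t$, or $z_1,z_t\le(B')^2$. A parse is *admissible* if its cut points lie in the tube and its segments have size at most $B'$. On the event of Lemma 3, the true parse is admissible and the tube has $N(B')^{O(m)}$ points.

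Let $\widetilde E_{\theta'}$ be the posterior estimator for $\theta'$, with the posterior conditioned on admissibility. The algorithm outputs $\widehat E=\widetilde E_{\hat\theta}$.

To compute it, explore the tube from the origin and run the forward and backward recurrences over its points. Each step needs the total weight of the segments that spell given substrings, and of those among them that align a given pair. In TKF91, the columns are generated by a Markov chain whose number of states depends only on $m$ [23]. For $r>0$, each fragment's state is repeated a geometric number of times. So each of these weights takes $(B')^{O(m)}$ time by dynamic programming, which gives the stated running time.

*The error when the data come from $\theta'$.* Let $\delta=CN^4\exp(-(B')^{0.001})$. By Lemma 3 and Markov's inequality, inadmissible parses have posterior mass at most $N^{-2}$, except with probability $N^2\delta$. In that case the restriction changes the numerator and denominator of the estimator by $O(1/N)$, and the denominator is at least $1$.

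Let $\mathcal F_{\theta'}$ be the event that the computation of $\widetilde E_{\theta'}$ fails, or that it errs by more than $\xi+C/N$ on some $A_j$. Theorem 1 holds uniformly on $\Theta$, so
$$P_{N,\theta'}(\mathcal F_{\theta'})\le Ck\,e^{-cN\xi^2}+CN^2\delta. \tag{9}$$

*Changing the model back to $\theta$.* Rescale each edge to unit time, so that edge lengths become rates. Let $\Lambda$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the complete history of one segment. The two models allow the same histories, and their nonzero rates and probabilities have ratios $1+O(\varepsilon)$. Hence $|\Lambda|$ is at most $C\varepsilon$ times the number of residues and events in the history, a number that has an exponential moment. Since $\mathbb E_\theta e^{-\Lambda}=1$,
$$\mathbb E_{\theta'}e^{2\Lambda}=\mathbb E_\theta e^{\Lambda}=1+2\,\mathbb E_\theta(\cosh\Lambda-1)\le1+C\varepsilon^2.$$
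A parse of size $N$ is determined by the first $N$ segments of the infinite list. Cauchy–Schwarz therefore gives
$$P_{N,\theta}(\mathcal F_{\theta'})\le Ce^{CN\varepsilon^2}\,P_{N,\theta'}(\mathcal F_{\theta'})^{1/2}. \tag{10}$$

Here $N\varepsilon^2=\log^{2b_0}N$. Take $b=2b_0+2$ and $\xi^2=C(\log k+\log^bN)/N$. By (9) and (10), the union of the events $\mathcal F_{\theta'}$ over $\Theta$ has probability $o(1/N)$ under the true model. Since $\hat\theta\in\Theta$ except with probability $O(N^{-2})$, the theorem follows. □

## 6 Conclusion

Under standard models of sequence evolution, the sequences determine the true accuracy of a computed alignment up to a vanishing error, at every evolutionary distance. For $k$ arbitrary candidates, the best possible regret against the oracle has order $\sqrt{(\log k)/N}$. In the TKF models with equal indel rates, this is achieved up to logarithmic factors without benchmarks or known parameters.

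### 6.1 Further research

Our constants deteriorate quickly with the number of sequences and the length of the tree, partly because the proof cuts only at gapless columns. Finding the right dependence on $m$ is the main theoretical question left open. It would also be useful to replace the TKF assumption in Theorem 3 by a nonparametric one, though the example of Section 1 shows that some restriction must remain. Finally, we have run no experiments. Inequality (3) bounds the error by how well the model fits true alignments, which suggests testing richer segment models, such as those with secondary structure, on protein benchmarks.

## References

[1] D. DeBlasio and J. Kececioglu, "Learning parameter-advising sets for multiple sequence alignment," *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 2017.

[2] J. Kececioglu and D. DeBlasio, "Accuracy estimation and parameter advising for protein multiple sequence alignment," *Journal of Computational Biology*, 2013.

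[3] J. M. Chang, P. Di Tommaso, and C. Notredame, "TCS: a new multiple sequence alignment reliability measure to estimate alignment accuracy and improve phylogenetic tree reconstruction," *Molecular Biology and Evolution*, 2014.

[4] T. Lassmann and E. L. L. Sonnhammer, "Automatic assessment of alignment quality," *Nucleic Acids Research*, 2005.

[5] O. Penn, E. Privman, G. Landan, D. Graur, and T. Pupko, "An alignment confidence score capturing robustness to guide tree uncertainty," *Molecular Biology and Evolution*, 2010.

[6] M.-F. Balcan, T. Sandholm, and E. Vitercik, "Generalization in portfolio-based algorithm selection," *Proceedings of AAAI*, 2021.

[7] S. Miyazawa, "A reliable sequence alignment method based on probabilities of residue correspondences," *Protein Engineering*, 1995.

[8] I. Holmes and R. Durbin, "Dynamic programming alignment accuracy," *Journal of Computational Biology*, 1998.

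[9] T. Hwa and M. Lässig, "Similarity detection and localization," *Physical Review Letters*, 1996.

[10] D. Drasdo, T. Hwa, and M. Lässig, "Scaling laws and similarity detection in sequence alignment with gaps," *Journal of Computational Biology*, 2000.

[11] A. Ganesh and A. Sy, "Near-linear time edit distance for indel channels," arXiv:2007.03040, 2020.

[12] S. Gibson and Y. W. Yu, "Incorporating indel channels into average-case analysis of seed-chain-extend," arXiv:2512.05247, 2025.

[13] B. Legried and S. Roch, "Pairwise sequence alignment at arbitrarily large evolutionary distance," arXiv:2207.12543, 2022.

[14] A. Arribas-Gil, E. Gassiat, and C. Matias, "Parameter estimation in pair-hidden Markov models," *Scandinavian Journal of Statistics*, 2006.

[15] C. Daskalakis and S. Roch, "Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis," *Annals of Applied Probability*, 2013.

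[16] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," arXiv:1801.04783, 2018.

[17] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Communications in Mathematical Physics*, 1993.

[18] D. Gusfield, K. Balasubramanian, and D. Naor, "Parametric optimization of sequence alignment," *Algorithmica*, 1994.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, 1978.

[20] J. L. Thorne, H. Kishino, and J. Felsenstein, "An evolutionary model for maximum likelihood alignment of DNA sequences," *Journal of Molecular Evolution*, 1991.

[21] J. L. Thorne, H. Kishino, and J. Felsenstein, "Inching toward reality: an improved likelihood model of sequence evolution," *Journal of Molecular Evolution*, 1992.

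[22] C. Semple and M. Steel, *Phylogenetics*. Oxford University Press, 2003.

[23] J. Hein, J. L. Jensen, and C. N. S. Pedersen, "Recursions for statistical multiple alignment," *Proceedings of the National Academy of Sciences USA*, 2003.
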